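# A Kraft Inequality for Unbounded Search with Noisy Comparisons

Claude

*Autonomous unpublished manuscript*

## Abstract

An unknown positive integer $N$ is to be found by comparisons, each answered wrongly with a known constant probability $0<p<1/2$, independently. We ask for which budgets $T(N)$ an algorithm can output $N$ within $T(N)$ queries with probability at least $1-Q$, where $0<Q<1/2$. Gan, Wirth and Zhang [SWAT 2022] gave a budget whose leading term is optimal when $\log Q^{-1}=o(\log N)$.

We give a criterion that loses only an additive constant. Let $\beta_Q(t)$ be the smallest fraction of the error patterns of length $t$ that carries probability $1-Q$. Every attainable budget satisfies $\sum_N\beta_Q(T(N))\le1$. Conversely, let $T$ be nondecreasing and satisfy this inequality, and let $0<\delta\le Q$. Then a deterministic algorithm attains $\max\{T(N),c\log\delta^{-1}\}+c$ with failure probability $Q+\delta$, where $c$ depends only on $p$. We also prove that neither the slack $\delta$ nor the floor of order $\log\delta^{-1}$ can be dropped.

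For fixed $Q$, this determines the infimum of the attainable coefficients of $\sqrt{\log N}$ and shows that no algorithm attains it. For a domain of known size $n$ with $\log n\ge c\log Q^{-1}$, we determine the optimal worst-case number of queries up to an additive constant. Our bounds concern queries only, not running time.

## 1 Introduction

In the *predecessor problem* we are given a sorted sequence $s_1,s_2,\dots$ and a key. We must report the last index $N$ whose element does not exceed the key. We assume that this index exists and call it the *target*. Comparing the key with $s_{j+1}$ amounts to asking "is $N\le j$?", and the cost of an algorithm is the number of such *queries*.

**The Unbounded setting.** Here no upper bound on $N$ is available, so cost is measured as a function of $N$. With truthful answers, the answer strings form a prefix code, and the cost $T(N)$ obeys Kraft's inequality $\sum_N2^{-T(N)}\le1$. Bentley and Yao [3] come close to this limit with about $\log N+\log\log N+\cdots$ queries.

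**The Noisy setting.** Here the domain is $\{1,\dots,n\}$, and every answer is flipped independently with a known constant probability $0<p<1/2$. The algorithm may fail with probability $0<Q<1/2$ on each target.

**The UnboundedNoisy setting.** Our main subject is the combination of the two, with the following guarantee.

▶ **Definition 1.** *An algorithm* meets the budget $T(\cdot)$ with failure probability $Q$ *if, for every target $N$, with probability at least $1-Q$ it halts after at most $T(N)$ queries and outputs $N$.*

On an infinite domain a budget cannot hold with certainty. Every finite answer string is possible under every target, so a sure bound for one target would apply to all of them. We therefore read the main theorem of Gan, Wirth and Zhang [12, Theorem 5] in the sense of Definition 1. With $H$ the binary entropy and $k=\log^*N$, its budget is

$$\frac1{1-H(p)}\left(\sum_{i=1}^k\log^{(i)}N+O(\log\log N)+O\Big(\sqrt{\log N\log Q^{-1}}\,\log\frac{\log N}{\log Q^{-1}}\Big)+O\Big(k\log\frac kQ\Big)\right).\tag{1}$$

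Throughout, $\log$ is to base 2, and constants, including hidden ones, depend only on $p$. With $\Phi$ the standard normal distribution function, we write

$$\Gamma=\frac{1-p}p,\qquad C=1-H(p),\qquad V=p(1-p)\log^2\Gamma,\qquad z_Q=\Phi^{-1}(1-Q).$$

### 1.1 Our contributions

Our bounds are stated through the sphere-packing volume of coding theory.

▶ **Definition 2.** *Let $\xi\in\{0,1\}^t$ have independent Bernoulli$(p)$ bits. Define*

$$\beta_Q(t)=\min\Big\{2^{-t}\sum_{u\in\{0,1\}^t}\varphi(u)\ :\ \varphi:\{0,1\}^t\to[0,1],\ \ \mathbb E\varphi(\xi)\ge1-Q\Big\}.$$

*Let $\Lambda(L,Q)$ be the least integer $t\ge0$ with $\beta_Q(t)\le2^{-L}$.*

The volume $\beta_Q(t)$ is nonincreasing in both $t$ and $Q$, and it is at least $2^{-t-1}$. The next lemma, a form of the usual normal approximation, makes $\Lambda$ explicit.

▶ **Lemma 3.** *For $L\ge1$ and $0<Q<1/2$,*

$$\Lambda(L,Q)=\frac1C\Big(L+z_Q\sqrt{VL/C}-\tfrac12\log L\Big)+O(\log Q^{-1}).$$

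#### Bounded search

We first show that comparisons reach the sphere-packing bound up to a constant number of queries.

▶ **Theorem 4.** *There is a constant $c$ such that the following holds whenever $0<Q<1/2$ and $\log n\ge c\log Q^{-1}$. The deterministic algorithm **VolS** solves the Noisy problem with failure probability at most $Q$, and it always makes at most $\Lambda(\log n,Q)+c$ queries. Every algorithm with this failure probability, even a randomized one, needs at least $\Lambda(\log n,Q)$ queries in the worst case.*

#### Unbounded search

Our main theorem gives the same precision on an infinite domain.

▶ **Theorem 5.** *There is a constant $c$ with the following property. Let $0<\delta\le Q<1/2$, and let $T$ be a nondecreasing integer budget with*

$$\sum_{N\ge1}\beta_Q(T(N))\le1.\tag{2}$$

*Then the deterministic algorithm **VolSU** meets the budget*

$$\max\{T(N),\,c\log\delta^{-1}\}+c$$

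*with failure probability $Q+\delta$. On target $N$, it exceeds this budget with probability at most $cN^{-1/c}$.*

For a direct comparison with (1), put $\ell(N)=2+\sum_{i=1}^k\log^{(i)}N$, where $k=\log^*N$.

▶ **Corollary 6.** *For $0<Q<1/2$ and $0<\varepsilon\le1/2$, a deterministic algorithm meets the budget*

$$\max\Big\{\Lambda(\ell(N),Q)+O\big(1+\varepsilon\sqrt{\log N}\big),\ \ O\Big(\log\frac1{\varepsilon Q}\Big)\Big\}$$

*with failure probability $Q$. For $N\ge4$,*

$$\Lambda(\ell(N),Q)=\frac1C\Big(\log N+z_Q\sqrt{\tfrac VC\log N}+\tfrac12\log\log N+\sum_{i=3}^k\log^{(i)}N\Big)+O(\log Q^{-1}).\tag{3}$$

Since $z_Q^2\le2\ln Q^{-1}$, the choice $\varepsilon=1/2$ already removes from (1) the logarithmic factor on the square root and the factor $k$ on $\log Q^{-1}$. No relation between $N$ and $Q$ is assumed. For smaller $\varepsilon$, the first term of the maximum is $\Lambda(\ell(N),Q)+O(1)$ on all targets with $\log N\le\varepsilon^{-2}$.

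We complement these results with a lower bound.

▶ **Theorem 7.** *Let $0<Q<1/2$. Suppose that an algorithm, possibly randomized and possibly asking arbitrary yes/no questions, meets an integer budget $T$ with failure probability $Q$.*

*(a) We have $\sum_N\beta_Q(T(N))\le1$, where the sum runs over the domain.*

*(b) If the domain is infinite and $T$ is nondecreasing, then $\varepsilon_0=\Gamma^{-T(1)}/4$ satisfies $\varepsilon_0\le Q/2$ and $\sum_N\beta_{Q-\varepsilon_0}(T(N))<\infty$.*

Part (a) is the classical sphere-packing argument with target-dependent lengths, and it shows that (2) is necessary. Part (b) implies that the slack and the floor in Theorem 5 are necessary too (Section 6). For fixed $Q$ we obtain an exact characterization, in which the inequality is strict.

▶ **Corollary 8.** *Fix $0<Q<1/2$ and a nondecreasing integer budget $T$. Some algorithm meets $\max\{T(N),t_0\}$ with failure probability $Q$, for some integer $t_0$, if and only if*

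$$\liminf_{N\to\infty}\frac{C\,T(N)-\log N}{\sqrt{\log N}}>z_Q\sqrt{V/C}.$$

### 1.2 Applications of the Kraft form

Condition (2) lets the user decide which targets should be cheap. For any positive nonincreasing sequence $\mu$ of sum at most one, Theorem 5 applies to $T(N)=\Lambda(\log(1/\mu(N)),Q)$. Suppose, for example, that $N$ is believed but not known to be at most $n$. We may then average $2^{-\ell(N)}$ with the uniform distribution on $\{1,\dots,n\}$. On each target, this costs at most one bit in the first argument of $\Lambda$ compared with the better of the two choices.

## 2 Related Work

Burnashev and Zigangirov [5] search a bounded domain by querying a randomly rounded median of the posterior. Feige et al. [11] gave a deterministic algorithm with $O(\log(n/Q))$ queries, and Ben-Or and Hassidim [2] revisited the Bayesian approach. Dereniowski, Łukasiewicz and Uznański [7] repaired gaps in that analysis and obtained the worst-case bound shown in Table 1. Gretta and Price [13] found the sharp leading constant for a more general monotone noise model, when $\log Q^{-1}=o(\log n)$.

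The *expected* number of queries behaves differently and has no $\sqrt{\log n}$ term [5, 7]. Gu and Xu [14] determined it within a factor $1+o(1)$. We do not study that measure.

For unbounded domains, Beigel [1] refined the noiseless bounds of [3]. With noise, bounds of order $\log(N/Q)$ are due to Dereniowski et al. [8] and to Epa, Gan and Wirth [10]. The closest work to ours is [12], which runs a separate noisy search at each level of the Bentley–Yao recursion. Its bound (1) is the best published one that we know for this setting.

**Table 1.** Budgets for noisy comparison search.

| Setting | Budget | Source |
|---|---|---|
| Noisy | $C^{-1}\log n+O(\sqrt{\log n\log Q^{-1}}+\log Q^{-1})$ | [7] |
| Noisy, $\log n\ge c\log Q^{-1}$ | $\Lambda(\log n,Q)+O(1)$, optimal | Theorem 4 |
| UnboundedNoisy | Expression (1) | [12] |
| UnboundedNoisy, failure $Q+\delta$ | $\max\{T(N),O(\log\delta^{-1})\}+O(1)$, for nondecreasing $T$ obeying (2) | Theorem 5 |

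With arbitrary yes/no questions, bounded search is a channel coding problem. There, random coding and sphere packing are known to match closely at high rates, by work of Elias [9] and of Polyanskiy, Poor and Verdú [16]. The three-term expansion in Lemma 3 is known from [16] for fixed $Q$. Zhou and Hero [19] apply such methods to non-adaptive search. Random codes, however, do not consist of comparisons.

Several of our ingredients are borrowed:

- Our weights are a smoothed form of Berlekamp's volume [4], which Rivest et al. [18] used with comparisons.
- We round the median as in [5]. We then remove the randomness by exploiting the oracle's own noise, which Gu and Xu [14] do in another way.
- Our stopping rule checks earlier decisions against later answers at no extra cost. Dagan et al. [6] use a related idea for a bounded number of lies.

Our main new steps are a bound on the weight of the wrong candidates that holds for each target separately (Lemma 13), and its use on artificial candidates to decide when to halt (Section 5).

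## 3 Bounded Search with Noisy Comparisons

### 3.1 Preliminary: Binomial Estimates

Let $B_t\sim\mathrm{Bin}(t,p)$ and $U_t\sim\mathrm{Bin}(t,1/2)$. Fix the constants

$$\Delta=\tfrac12-p,\qquad a=p+\tfrac\Delta2,\qquad\rho=\sqrt{p^2+(1-p)^2},\qquad\gamma=\rho^{-\Delta^2/8},\qquad\lambda=\rho^{-1/2}=\gamma^{4/\Delta^2},$$

and define $q$ by $\Gamma q/(1-q)=\sqrt\gamma$. We have $2^{-1/2}<\rho<1$. The function $\ln\frac x{1-x}$ has derivative at least 4, so $\ln\Gamma\ge4\Delta$ and $q-p\le\frac18\ln\gamma$. Hence

$$0<\ln\gamma\le\Delta^2/8,\qquad\gamma\le\Gamma,\qquad p<q\le a,\qquad\frac{\gamma q}{1-q}<1,\qquad\gamma\lambda\rho<1.$$

We use Hoeffding's inequality [15] in its martingale form. If a martingale starts at 0 and each of its $t$ increments lies in a fixed interval of length $b$, then it ends above $x>0$ with probability at most $\exp(-2x^2/(tb^2))$. We also use the following result, where $D(x)=x\ln\frac xp+(1-x)\ln\frac{1-x}{1-p}$.

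▶ **Fact 9** (Zubkov and Serov [20]). *Let $G(j)=\Phi\big(\operatorname{sgn}(j-pt)\sqrt{2tD(j/t)}\big)$. For integers $1\le j\le t-2$, we have $G(j)\le\Pr[B_t\le j]\le G(j+1)$.*

▶ **Lemma 10.** *The probability $\Pr[B_t=e]$ is nonincreasing in $e$ for $e\ge pt$. For an integer $r\in[pt,qt]$,*

$$\sum_{e\le r}\binom te\gamma^{r-e}\le\Big(1-\frac{\gamma q}{1-q}\Big)^{-1}\binom tr\qquad\text{and}\qquad\mathbb E\,\gamma^{-|B_t-r|}=O(\Pr[B_t=r]).$$

**Proof.** For $e\ge pt$ we have $\binom t{e+1}/\binom te\le\Gamma$, which gives the first claim. For $1\le e\le qt$ we have $\binom t{e-1}/\binom te\le q/(1-q)$, which gives the second. The latter ratio also gives $\Pr[B_t=e-1]\le\sqrt\gamma\,\Pr[B_t=e]$ for these $e$. The expectation is therefore at most $\Pr[B_t=r]\big(\sum_{j\ge0}\gamma^{-j/2}+\sum_{j\ge1}\gamma^{-j}\big)$. ◀

▶ **Lemma 11.** *There is a constant $c_0$ such that the following holds for $0<Q<1/2$ and integers $t\ge c_0\log Q^{-1}$. The equation $2tD(x)=z_Q^2$ has a solution $x=x_Q(t)\in(p,\frac{p+q}2]$. The integer $r=r_Q(t)=\lceil xt\rceil$ satisfies*

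$$\Pr[B_t>r]\le Q\qquad\text{and}\qquad\binom tr2^{-t}=\Theta(\beta_Q(t)).$$

*Moreover, for all integers $j\ge0$,*

$$-\log\beta_Q(t)=t(1-H(x))+\tfrac12\log t+O(1),\tag{4}$$

$$\beta_Q(t+j)=O\big(2^{-j(1-H(q))}\beta_Q(t)\big).\tag{5}$$

**Proof.** We have $t\ge c_0$ and $z_Q^2/(2t)\le1/c_0$. For large $c_0$ the solution $x$ therefore exists, and $3\le r\le qt\le t-2$.

The function $G$ is strictly increasing in a real argument, and $G(xt)=1-Q$. Fact 9 gives $\Pr[B_t\le r]\ge1-Q$ and $\Pr[B_t\le r-2]\le G(r-1)<1-Q$. An optimal $\varphi$ in Definition 2 takes the patterns in order of decreasing probability, which is the order of increasing Hamming weight. Thus

$$\binom t{r-2}\le2^t\beta_Q(t)\le\sum_{e\le r}\binom te.$$

Both ends are $\Theta(\binom tr)$, by Lemma 10 and because $r/t\in[p,q]$. Stirling's formula now yields (4). Finally, (5) follows from (4) because $x_Q(t+j)\le x_Q(t)\le q<1/2$. ◀

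### 3.2 Our Query Rule

We describe the rule in enough generality for Section 5. Let $X$ be a finite or infinite sequence of *candidates*. It contains the indices of the domain in their natural order, and it may contain further elements that are never the target.

A query splits $X$ into a finite initial segment, the *left part*, and the remaining *right part*. It asks which part contains $N$. This is a question "is $N\le j$?" for some $j\ge0$. (In a bounded domain, the case $j=n$ is simulated by negating the answer for $j=0$.) Write $\chi_x=+1$ if $x$ is on the left and $\chi_x=-1$ otherwise. The answer $Y\in\{\pm1\}$ equals $\chi_N$ with probability $1-p$. It *contradicts* $x$ if $Y\ne\chi_x$.

**Weights.** Each candidate $x$ has an integer *horizon* $\tau_x\ge1$ and a nonincreasing *terminal weight* $g_x$ on the nonnegative integers. We require

$$0\le g_x(e)\le\gamma^{\tau_x}\mathbf 1[e\le a\tau_x]\qquad\text{and}\qquad\sum_{x\in X}\mathbb E\,g_x(U_{\tau_x})\le\omega,\tag{6}$$

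where $\omega$ is the constant $(1-\frac{\gamma q}{1-q})^{-1}+\sum_{t\ge1}\exp(-\Delta^2t/4)$. By Hoeffding's inequality, the first condition alone implies

$$\mathbb E\,g_x(U_{\tau_x})\le\gamma^{\tau_x}\exp(-\Delta^2\tau_x/2)\le\exp(-\Delta^2\tau_x/4).\tag{7}$$

We build an infinite binary decision tree, one level at a time. A node $v$ of depth $t$ is a string of $t$ answers, of which $e_x(v)$ contradict $x$. For $t\le\tau_x$ let $g_{x,t}(e)=\mathbb E\,g_x(e+U_{\tau_x-t})$. With $e=e_x(v)$, define the *weight* and the *stake* of $x$ by

$$w_x(v)=g_{x,t}(e),\qquad d_x(v)=\tfrac12\big(g_{x,t+1}(e)-g_{x,t+1}(e+1)\big).$$

The weight is taken to be 0 for $t>\tau_x$, and the stake is taken to be 0 for $t\ge\tau_x$. For $t<\tau_x$, the value $g_{x,t}(e)$ is the average of $g_{x,t+1}(e)$ and $g_{x,t+1}(e+1)$. So for every $t$, every query at $v$ and each child $vY$,

$$0\le d_x(v)\le w_x(v)\le2^t\,\mathbb E\,g_x(U_{\tau_x}),\qquad w_x(vY)\le w_x(v)+Y\chi_xd_x(v).\tag{8}$$

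In particular, the weights and stakes at each node have finite sums. We also have

$$d_x(v)\le\lambda^t.\tag{9}$$

Indeed, if $t\le\Delta^2\tau_x/4$, then (7) and (8) give $w_x(v)\le1$. Otherwise $w_x(v)\le\gamma^{\tau_x}\le\lambda^t$.

**The split.** Let $m=m_v$ be the first candidate with $\sum_{x\le m}d_x(v)\ge\frac12\sum_xd_x(v)$. Each side of $m$ holds at most half of the total stake. Hence there is $\theta_v\in[-1,1]$ with

$$\sum_{x>m}d_x(v)-\sum_{x<m}d_x(v)=\theta_v\,d_m(v).\tag{10}$$

The query at $v$ puts all $x<m$ on the left and all $x>m$ on the right. It remains to choose the side $\sigma_v=\chi_m\in\{\pm1\}$ of $m$ itself. Define the *rounding error* for target $N$ by

$$\eta_N(v)=(\sigma_v-\theta_v)\,d_m(v)\cdot\begin{cases}+1&\text{if }N<m,\\-\theta_v&\text{if }N=m,\\-1&\text{if }N>m.\end{cases}$$

▶ **Lemma 12.** *Given the queries at depths below $t$, the signs at depth $t$ can be chosen so that, for every index $N$ and every $0\le e\le t$,*

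$$\sum_{|v|=t,\ e_N(v)=e}\eta_N(v)\le2\lambda^t\sqrt{(t+1)\binom te}.\tag{11}$$

**Proof.** Choose the signs independently with $\mathbb E\sigma_v=\theta_v$. For fixed $N$, answer strings correspond bijectively to error patterns, so the sum has $\binom te$ terms. The terms are independent and have mean zero. By (9), each lies in an interval of length $2\lambda^t$. Hence (11) fails with probability at most $\exp(-2(t+1))$.

The sum depends on $N$ only through the position of $N$ relative to the candidates $m_v$ with $|v|\le t$. There are fewer than $2^{t+1}$ of these, and hence fewer than $2^{t+2}$ positions. This leaves fewer than $(t+1)2^{t+2}\le4^{t+1}$ distinct conditions. By a union bound, some choice of signs satisfies all of them. ◀

Fix such signs at every depth, and call the resulting deterministic rule **Split**. The total weight of the *rivals* of $N$ is $R_N(v)=\sum_{x\ne N}w_x(v)$. The next lemma says that this weight is bounded on average, even if we bias the average according to the number of errors.

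▶ **Lemma 13.** *Run **Split** on target $N$, and let $v_t$ be the node reached after $t$ queries. Let $h$ be a positive function with $\gamma^{-1}\le h(e+1)/h(e)\le\gamma$ for all integers $e\ge0$. Then for every integer $\tau\ge0$,*

$$\mathbb E\big[h(e_N(v_\tau))\,R_N(v_\tau)\big]\le\Big(\omega+\frac2{(1-\gamma\lambda\rho)^2}\Big)\,\mathbb E\,h(B_\tau).$$

**Proof.** Fix a node $v$ and let $J(v)=\chi_N\sum_{x\ne N}\chi_xd_x(v)$. By (8), the next value of $R_N$ is at most $R_N(v)+J(v)$ after a correct answer, and at most $R_N(v)-J(v)$ after an error.

We claim that $J(v)\le\eta_N(v)$. If $N\ne m$, then (10) gives

$$J(v)=\chi_N(\sigma_v-\theta_v)d_m(v)-d_N(v)=\eta_N(v)-d_N(v).$$

If $N=m$, it gives

$$J(v)=-\sigma_v\theta_vd_m(v)=\eta_N(v)-\theta_v^2d_m(v).$$

This proves the claim.

For $t\le\tau$ let $h_t(e)=\mathbb E\,h(e+B_{\tau-t})$, and let $\bar h=\mathbb E\,h(B_\tau)$. Each $h_t$ inherits the ratio bounds of $h$, and $\mathbb E\,h_t(B_t)=\bar h$. Therefore $h_t(e)\le\gamma^t\bar h$ for $0\le e\le t$. For $t<\tau$ we have $h_t(e)=(1-p)h_{t+1}(e)+p\,h_{t+1}(e+1)$. Put

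$$\kappa_t(e)=(1-p)h_{t+1}(e)-p\,h_{t+1}(e+1).$$

Since $\gamma\le\Gamma$, we have $0\le\kappa_t(e)\le h_t(e)$. With $e=e_N(v)$, it follows that

$$\mathbb E\big[h_{t+1}(e_N(v_{t+1}))R_N(v_{t+1})\mid v_t=v\big]\le h_t(e)R_N(v)+\kappa_t(e)J(v)\le h_t(e)R_N(v)+\kappa_t(e)\eta_N(v).$$

Let $Z_t=\mathbb E[h_t(e_N(v_t))R_N(v_t)]$. A node of depth $t$ with $e_N(v)=e$ is reached with probability $p^e(1-p)^{t-e}$. We average over $v$, apply (11), and then use Cauchy–Schwarz:

$$Z_{t+1}-Z_t\le2(\gamma\lambda)^t\,\bar h\,\sqrt{t+1}\sum_{e=0}^tp^e(1-p)^{t-e}\sqrt{\binom te}\le2(t+1)(\gamma\lambda\rho)^t\,\bar h.$$

Since $Z_0\le\omega\bar h$, summing over $t$ completes the proof. ◀

### 3.3 Proof of Theorem 4

Indices will receive terminal weights of the form

$$g^{(r)}(e)=\gamma^{r-e}\,\mathbf 1[e\le r].$$

For horizon $\tau$ and $r\le q\tau$, this satisfies the first condition of (6).

▶ **Lemma 14.** *There is a constant $K$ with the following property. Assume (6), and let the target $N$ have horizon $\tau$ and terminal weight $g^{(r)}$, for an integer $r\in[p\tau,q\tau]$. Consider the event that another candidate $x$ with the same horizon and terminal weight has $e_x(v_\tau)\le e_N(v_\tau)$. Its probability is at most $\Pr[B_\tau>r]+K\Pr[B_\tau=r]$.*

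**Proof.** The count $e=e_N(v_\tau)$ is distributed as $B_\tau$. If the event occurs and $e\le r$, then $R_N(v_\tau)\ge w_x(v_\tau)\ge\gamma^{r-e}$. For $h(e)=\gamma^{-|e-r|}$, this says that $h(e)R_N(v_\tau)\ge1$. By Markov's inequality and Lemmas 13 and 10, the latter has probability $O(\Pr[B_\tau=r])$. ◀

The loss is a constant multiple of a single point probability. A constant number of extra queries pays for it.

▶ **Lemma 15.** *There is an integer constant $c_1$ with the following property. Let $0<Q<1/2$, let $t\ge c_0\log Q^{-1}$ be an integer, and let $\tau=t+c_1$. Then some integer $r\in[p\tau,q\tau]$ satisfies*

$$\Pr[B_\tau>r]+K\Pr[B_\tau=r]\le Q\qquad\text{and}\qquad\binom\tau r2^{-\tau}\le\beta_Q(t).$$

**Proof.** Let $j=\lceil K\rceil$ and $r=r_Q(\tau)+j$. For large $c_1$ we have $p\tau\le r\le\frac{p+q}2\tau+1+j\le q\tau$. By the monotonicity in Lemma 10,

$$K\Pr[B_\tau=r]\le\Pr[r_Q(\tau)<B_\tau\le r].$$

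The first inequality now follows from Lemma 11. For the second, the same lemma gives

$$\binom\tau r2^{-\tau}\le\Gamma^j\binom\tau{r_Q(\tau)}2^{-\tau}=O\big(\Gamma^j\,2^{-c_1(1-H(q))}\big)\,\beta_Q(t).$$

The hidden constant does not depend on $c_1$, so a large $c_1$ suffices. ◀

**Algorithm 1** VolS$(n,Q)$.

1. Set $t=\Lambda(\log n,Q)$, and take $\tau$ and $r$ from Lemma 15.
2. Let $X=\{1,\dots,n\}$. Give every candidate horizon $\tau$ and terminal weight $g^{(r)}$.
3. Make $\tau$ queries according to **Split**.
4. Return the first index among those with the fewest contradictions.

**Proof of Theorem 4.** We have $t\ge\log n-1\ge c_0\log Q^{-1}$ if $c\ge c_0+1$, so Lemma 15 applies. Since $n\binom\tau r2^{-\tau}\le n\beta_Q(t)\le1$, Lemma 10 gives (6). By Lemmas 14 and 15, the failure probability is at most $Q$. The algorithm makes $t+c_1$ queries. The lower bound is Theorem 7(a) for a constant budget on $\{1,\dots,n\}$. ◀

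### 3.4 Proof of Lemma 3

Write $z=z_Q$ and $b=\log Q^{-1}$, so that $1+z^2=O(b)$. For $t\ge c_0b$, expanding $D$ at $p$ gives

$$x_Q(t)=p+z\sqrt{p(1-p)/t}+O(z^2/t).$$

Since $H'(p)=\log\Gamma$, equation (4) becomes

$$-\log\beta_Q(t)=f(t)+O(b),\qquad\text{where }f(t)=Ct-z\sqrt{Vt}+\tfrac12\log t.$$

Let $t^*=(L+z\sqrt{VL/C}-\frac12\log L)/C$. Suppose first that $L\ge Ab$ for a large constant $A$. Then $t^*=\Theta(L)$ and $\sqrt{t^*}=\sqrt{L/C}+O(1+z)$, so $f(t^*)=L+O(b)$. These hidden constants do not depend on $A$. Also $t^*/2\ge c_0b$, and $f'\ge C/2$ on $[t^*/2,\infty)$.

Choose a large constant $A'$, independent of $A$. Then take $A$ so large that $\lfloor t^*-A'b\rfloor\ge t^*/2$. The value of $-\log\beta_Q$ is below $L$ at $\lfloor t^*-A'b\rfloor$ and above $L$ at $\lceil t^*+A'b\rceil$. By monotonicity, $\Lambda(L,Q)=t^*+O(b)$.

If $L<Ab$, then $\Lambda(L,Q)\le\Lambda(Ab,Q)=O(b)$ and $t^*=O(b)$, so the claim holds again. ◀

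## 4 Code Lengths for Unbounded Search

From the noiseless theory we need only that the lengths $\ell(N)$ satisfy Kraft's inequality. This is well known [1, 17], and we include the short proof. For real $x\ge1$, $\log^*x$ denotes the least $k\ge0$ with $\log^{(k)}x\le1$.

▶ **Lemma 16.** *The function $\ell$ is nondecreasing, and $\sum_{N\ge1}2^{-\ell(N)}\le1$.*

**Proof.** The function $F(x)=\sum_{i=1}^{\log^*x}\log^{(i)}x$ is continuous and nondecreasing, because each new term enters with value 0. Consider the interval on which $\log^*x=k\ge1$. There $u=\log^{(k)}x$ ranges over $(0,1]$, and $2^{-F(x)}dx=(\ln2)^kdu$. Therefore

$$\sum_{N\ge1}2^{-F(N)}\le1+\int_1^\infty2^{-F(x)}dx=\frac1{1-\ln2}<4.$$

As $\ell=F+2$, the lemma follows. ◀

## 5 Unbounded Search with Noisy Comparisons

### 5.1 Algorithm VolSU

We run **Split** once on the whole domain, giving each index its own horizon. The difficulty is that the algorithm does not know the horizon of the target, and so does not know when to halt. A separate verification phase would cost more than a constant number of queries. Instead we insert artificial candidates, called *sentinels*. The search must keep their weights small, and in doing so it gathers the evidence that we need.

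Let $T$, $Q$ and $\delta$ be as in Theorem 5. For a constant $c_2\ge c_0$ chosen below, put

$$\tau(N)=\max\{T(N),\lceil c_2\log\delta^{-1}\rceil\}+c_1.$$

Since $\delta\le Q$, Lemma 15 provides a radius $r_\tau$ for each value $\tau$ of this function. By (2) and the monotonicity of $\beta_Q$,

$$\sum_{N\ge1}\binom{\tau(N)}{r_{\tau(N)}}2^{-\tau(N)}\le1.\tag{12}$$

Thus each *block* $I_t=\{N:\tau(N)=t\}$ is a finite, possibly empty, interval of indices. We place a sentinel $y_t$ after each block, so that the candidate sequence is

$$X:\quad I_{\tau(1)},\ y_{\tau(1)},\ I_{\tau(1)+1},\ y_{\tau(1)+1},\ \dots$$

An index $N$ precedes $y_t$ exactly when $\tau(N)\le t$.

The members of $I_t$ get horizon $t$ and terminal weight $g^{(r_t)}$. The sentinel $y_t$ gets horizon $t$ and terminal weight $\gamma^t\mathbf 1[e\le at]$. Condition (6) holds: the indices contribute at most the first term of $\omega$, by (12) and Lemma 10, and the sentinels contribute at most the second, by (7).

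After answers $Y_1,\dots,Y_t$, define

$$S_t=\sum_{\substack{u\le t\\ y_t\text{ is on the right in query }u}}\big(\mathbf 1[Y_u=+1]-p\big).$$

A large value of $S_t$ is evidence that the target precedes $y_t$.

**Algorithm 2** VolSU$(T,Q,\delta)$. For $t=1,2,\dots$:

1. Make the next query according to **Split** on $X$.
2. If $t\ge\tau(1)$ and $S_t>\Delta t/4$, halt. Return the first member of $I_t$ among those with the fewest contradictions, or return 1 if $I_t$ is empty.

**Proof of Theorem 5.** Fix the target $N$. For the analysis, let **Split** continue forever, so that every $S_t$ with $t\ge\tau(1)$ is defined. There are three ways to fail.

*Halting early.* Let $\tau(1)\le t<\tau(N)$, so that $y_t$ precedes $N$. Whenever $y_t$ is on the right, so is $N$, and the answer is $+1$ with conditional probability $p$. Hence $S_t$ is the final value of a martingale with $t$ increments in $[-p,1-p]$. It follows that

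$$\Pr[S_t>\Delta t/4]\le\exp(-\Delta^2t/8)\le\gamma^{-t}.$$

Summing over $t$, the algorithm halts before time $\tau(N)$ with probability $O(\gamma^{-\tau(1)})$.

*Halting late.* Let $t\ge\tau(N)$, so that $N$ precedes $y_t$. Put

$$S'_t=\sum_{\substack{u\le t\\ y_t\text{ is on the left in query }u}}\big(\mathbf 1[Y_u=-1]-p\big).$$

Then $S_t+S'_t=e_{y_t}(v_t)-pt$. Whenever $y_t$ is on the left, so is $N$. The martingale argument above therefore gives $\Pr[S'_t>\Delta t/4]\le\gamma^{-t}$.

If $e_{y_t}(v_t)\le at$, then $R_N(v_t)\ge w_{y_t}(v_t)=\gamma^t$. By Markov's inequality and Lemma 13 with $h\equiv1$, this has probability $O(\gamma^{-t})$. Outside these two events, $S_t>\Delta t/2-\Delta t/4$. Thus

$$\Pr[S_t\le\Delta t/4]=O(\gamma^{-t})\qquad\text{for all }t\ge\tau(N).\tag{13}$$

*Choosing the wrong member of the block.* By Lemmas 14 and 15, with probability at least $1-Q$, the target has strictly fewer contradictions at time $\tau(N)$ than every other member of $I_{\tau(N)}$.

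By a union bound, the algorithm halts at time $\tau(N)$ and returns $N$, except with probability $Q+O(\gamma^{-\tau(1)})$. We have $\tau(1)\ge c_2\log\delta^{-1}$ and $\delta<1/2$, so a large constant $c_2$ makes the second term at most $\delta$. For large $c$, the time $\tau(N)$ is within the stated budget.

Finally, (2) and monotonicity give $N\beta_Q(T(N))\le1$, so $\tau(N)\ge\log N-1$. By (13), the budget is exceeded with probability $O(\gamma^{-\log N})$. This is at most $cN^{-1/c}$ for large $c$. ◀

### 5.2 Proof of Corollary 6

We convert the slack in the failure probability into queries.

▶ **Lemma 17.** *For $L\ge1$, $0<Q<1/2$ and $0<\varepsilon\le1/2$,*

$$\Lambda(L,(1-\varepsilon)Q)\le\max\big\{\Lambda(L,Q)+O(1+\varepsilon\sqrt L),\ O(\log Q^{-1})\big\}.$$

**Proof.** Let $Q'=(1-\varepsilon)Q$. If $L-1<c_0\log(2/Q)$, then Lemma 3 gives $\Lambda(L,Q')=O(\log Q^{-1})$.

Otherwise let $t=\Lambda(L,Q)$. Then $t\ge L-1$, so Lemma 11 applies at $t$ for both $Q$ and $Q'$. Also $t=O(L)$, by Lemma 3.

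The derivative of $-\ln(1-\Phi)$ is at least $\sqrt{2/\pi}$ on $[0,\infty)$, so $z_{Q'}-z_Q=O(\varepsilon)$. The derivative of $\sqrt{2D}$ is bounded below by a positive constant on $(p,q]$, so $x_{Q'}(t)-x_Q(t)=O(\varepsilon/\sqrt t)$. By (4),

$$-\log\beta_{Q'}(t)\ge L-O(1+\varepsilon\sqrt L).$$

By (5), increasing $t$ by $O(1+\varepsilon\sqrt L)$ makes up the deficit. ◀

**Proof of Corollary 6.** Let $Q'=(1-\varepsilon)Q$ and $\delta=\varepsilon Q\le Q'$. By Lemma 16, the budget $T(N)=\Lambda(\ell(N),Q')$ is nondecreasing and satisfies (2) for $Q'$. Apply Theorem 5 and then Lemma 17. The failure probability is $Q'+\delta=Q$, and $\ell(N)=O(1+\log N)$. This gives the stated budget.

For $N\ge4$ we have $\ell(N)=\log N+O(\log\log N)$. Hence $\sqrt{\ell(N)}=\sqrt{\log N}+O(1)$ and $\log\ell(N)=\log\log N+O(1)$. Substituting these into Lemma 3 gives (3). ◀

## 6 The Lower Bounds

**Proof of Theorem 7.** (a) For $\xi\in\{0,1\}^{T(N)}$, run the algorithm on target $N$ with error pattern $\xi$. Let $\varphi_N(\xi)$ be the probability, over its internal coins, that it outputs $N$ within $T(N)$ queries. For Bernoulli$(p)$ errors, $\mathbb E\varphi_N\ge1-Q$. So the uniform average $u_N$ of $\varphi_N$ is at least $\beta_Q(T(N))$.

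When the errors are uniform, the answers are independent fair bits, whatever the target. Thus $u_N$ is the probability that the algorithm, fed with fair bits, outputs $N$ within $T(N)$ queries. These events are disjoint, so $\sum_Nu_N\le1$.

(b) Let $t_1=T(1)$, and let $\mathcal E$ be the event that the algorithm outputs 1 within $t_1$ queries. Write $\Pr_N$ for probabilities under target $N$. Changing the target changes the probability of each answer by a factor of at most $\Gamma$. Hence, for $N\ge2$,

$$2\varepsilon_0\le\Gamma^{-t_1}\Pr\nolimits_1[\mathcal E]\le\Pr\nolimits_N[\mathcal E]\le Q.$$

Fix $N\ge2$. Write an error pattern as $\xi'\xi''$, where $\xi'$ consists of the first $t_1$ bits. Averaging over Bernoulli$(p)$ bits $\xi'$, define

$$\psi(\xi'')=\frac{\mathbb E_{\xi'}\,\varphi_N(\xi'\xi'')}{1-\Pr_N[\mathcal E]}.$$

Success on $N$ excludes $\mathcal E$, and $\mathcal E$ does not depend on $\xi''$. Therefore $0\le\psi\le1$. For Bernoulli$(p)$ bits $\xi''$,

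$$\mathbb E\psi\ge\frac{1-Q}{1-2\varepsilon_0}\ge1-Q+\varepsilon_0.$$

On the other hand, $\psi(\xi'')\le2\sum_{\xi'}\varphi_N(\xi'\xi'')$, so the uniform average of $\psi$ is at most $2^{t_1+1}u_N$. Consequently

$$\beta_{Q-\varepsilon_0}(T(N))\le\beta_{Q-\varepsilon_0}(T(N)-t_1)\le2^{t_1+1}u_N.$$

The right-hand side is summable over $N$. ◀

In the situation of Theorem 7(b), let $M$ be the value of the finite sum. Monotonicity gives $\beta_{Q-\varepsilon_0}(T(N))\le M/N$, so $T(N)\ge\Lambda(\log(N/M),Q-\varepsilon_0)$. By Lemma 3,

$$\liminf_{N\to\infty}\frac{C\,T(N)-\log N}{\sqrt{\log N}}\ge z_{Q-\varepsilon_0}\sqrt{V/C}.\tag{14}$$

**Proof of Corollary 8.** Suppose that $\max\{T,t_0\}$ is met. By (14), this budget tends to infinity, so it equals $T$ for all large $N$. Since $z_{Q-\varepsilon_0}>z_Q$, inequality (14) gives the strict inequality for $T$.

Conversely, assume the strict inequality. As $N\to\infty$, the budget of Corollary 6 is

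$$\frac1C\Big(\log N+\big(z_Q\sqrt{V/C}+O(\varepsilon)+o(1)\big)\sqrt{\log N}\Big).$$

For small enough $\varepsilon$, this is at most $T(N)$ for all but finitely many $N$. Choose $t_0$ to cover those targets. ◀

**The slack and the floor are necessary.** The budget $T(N)=\Lambda(\ell(N),Q)$ satisfies (2). Let $T'$ be a nondecreasing integer budget for which $T'-T$ is bounded above. Suppose that some algorithm meets $T'$ with failure probability $Q+\delta<1/2$, where $\delta\ge0$. Comparing (3) with (14) for $T'$ gives $z_{Q+\delta-\varepsilon_0}\le z_Q$, where $\varepsilon_0=\Gamma^{-T'(1)}/4$. Hence $\delta\ge\varepsilon_0$. In particular $\delta=0$ is impossible, and

$$T'(1)\ge\frac{\log(1/(4\delta))}{\log\Gamma}.$$

As $\delta\to0$, the floor in Theorem 5 is therefore optimal up to a constant factor.

## 7 Conclusion

For nondecreasing budgets, noise changes Kraft's inequality by replacing $2^{-t}$ with $\beta_Q(t)$. The resulting condition is necessary even for randomized algorithms with arbitrary questions. It is sufficient for deterministic comparison algorithms, up to a constant number of queries, a slack $\delta$ in the failure probability and a floor of order $\log\delta^{-1}$. The last two cannot be avoided.

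Two limitations remain. First, the floor dominates our bound when $\log N$ is below a constant multiple of $\log Q^{-1}$, and we have not determined the best trade-off among those targets. Second, the signs in Lemma 12 come from the probabilistic method. An explicit and efficiently computable choice would be a useful next step.
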